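# A Sharp Computational Threshold at e for Low-Error Feature Selection Among Equally Likely Normal Populations with Common Covariance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $m$ equally likely normal populations with a common covariance matrix, and let $g^*$ be the least probability of misclassification attainable with $k$ linear features. Suppose that $k/\log\log m\to\infty$ and $g^*\log m\to0$. For every fixed $t>e$, a randomized polynomial-time algorithm selects $k$ features whose probability of error tends to zero once the covariance matrix is divided by $t$. For every fixed $t<e$, no such algorithm can guarantee even a fixed positive probability of correct classification, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In this regime, efficiently computed features can therefore do with three independent observations what optimal features do with one, and two observations are not enough in the worst case.

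## 1. Introduction.

Let $\pi_1,\dots,\pi_m$, $m\ge3$, be equally likely populations in $R^n$, where $\pi_i$ has the distribution $N(\mu_i,\Sigma/t)$ and $\Sigma$ is positive definite. The parameter $t$ multiplies the signal-to-noise ratio. An integer $t$ corresponds to averaging $t$ independent observations from one population. For a $k\times n$ matrix $B$ of rank $k<n$, let $P_{i,t}(y,B)$ be the density of $N(B\mu_i,B\Sigma B^T/t)$. The Bayes classifier based on the features $Bx$ has probability of error

$$g_t(B)=1-\frac1m\int_{R^k}\max_i P_{i,t}(y,B)\,dy .$$

Write $g_t^*=\min_Bg_t(B)$ and $g^*=g_1^*$.

Peters [15] determined where the probability of error is differentiable in $B$, and proved that it is differentiable at every local minimum. In the present setting, his theorems say that corners occur exactly where distinct means are projected to one point, and that a minimizer never does this. His purpose, as in [9], was to find the minimizing matrix. Stationarity does not tell us how close a computed matrix is to the best one. We ask how much signal is lost when the features must be found in polynomial time.

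Hamsici and Martinez [11] reduce the one-feature problem to a convex problem for each ordering of the projected means, and choose further features greedily. Bian and Tao [2] apply semidefinite relaxations to the least distance between projected means. Neither gives a polynomial-time worst-case guarantee relative to $g^*$, and we know of no published determination of the best possible guarantee.

We show that the loss is exactly a factor $e$, about 4.34 dB, when $g^*\log m\to0$ and $k/\log\log m\to\infty$. Theorem 1 gives the algorithm, with an error bound valid for all $m,n,k$ and all means. Theorem 2 gives the matching hardness result. The algorithm rests on Lemma 1, a quantitative counterpart of the fact that optimal features do not merge populations. That lemma limits the crowding of the projected means at every distance whenever the error is small.

Several ingredients have precedents. Spreading constraints followed by random projection appear in [3], and a loss of $e$ per dimension appears in Nikolov's rounding for determinant maximization [14]. Samorodnitsky [17] bounds the distance distribution of binary linear codes in terms of their performance on erasure channels. The matrices $M_s$ of Lemma 2 occur in [6] as approximate means of random projections. The reduction starts from the subspace construction of [4] and [10].

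## 2. Main Results.

Logarithms are natural, and $Z$ denotes a standard normal vector. Input data are rational. Arithmetic and sampling are carried out to polynomially many bits, and the resulting errors are absorbed in the tolerance $\varepsilon$. The positive constants $C,c$ may change from line to line, but never depend on $m,n,k$ or the means.

**Theorem 1:** Let $t>e$. There are constants $C,c$, depending only on $t$, and a randomized algorithm with the following property. Given equally likely normal populations with common covariance, an integer $k$ and $\varepsilon>0$, it runs in time polynomial in the input length and $1/\varepsilon$, and returns a $k\times n$ matrix $B$ of rank $k$ with

$$E\,g_t(B)\le C\Big(g^*\log\frac{em}{g^*}+e^{-ck}\log m\Big)+\varepsilon .$$

The proof uses three lemmas. For $x\ge0$, let $v(x)\ge1$ be the solution of $v-1/v=x$. The function $v$ is increasing, $x\le v(x)\le1+x$, and $v(\lambda x)\le\lambda v(x)$ for $\lambda\ge1$.

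**Lemma 1:** For $0<\delta<1$ there are $C,c$, depending only on $\delta$, such that the following holds. If the equally likely populations $N(y_i,I)$, $i\le m$, in $R^k$ have Bayes error $g$, then some set $S$ of indices, omitting at most $C(g+e^{-ck})m$ of them, satisfies

$$\#\{j\in S:|y_j-y_i|^2\le kx\}\le\big(e^\delta v(x)\big)^{k/2}\qquad(i\in S,\ x\ge0).$$

**Proof:** Put $v_l=e^{l\delta/3}$, $x_l=v_l-1/v_l$ and $\sigma_l=v_{l+1}-1+1/v_{l+1}\ge1$. Fix $L$ with $x_L\ge2/\delta$, and then a sufficiently small $\eta>0$. We may assume $k$ large, since otherwise $S=\emptyset$ will do.

Let $R_1,\dots,R_m$ be a Bayes partition and let $\varphi_\sigma$ be the density of $N(0,\sigma I)$. The numbers

$$a_{il}=\int_{R_i}\sum_j\varphi_{\sigma_l}(y-y_j)\,dy$$

satisfy $\sum_ia_{il}=m$. Let $S$ consist of those $i$ whose conditional error probability is at most $\eta$ and for which $a_{il}\le e^{\eta k}$, $1\le l\le L$. This omits at most $(g/\eta+Le^{-\eta k})m$ indices. Fix $i\in S$, translate so that $y_i=0$, and let $\mathcal T=\{y_j:j\in S,\ |y_j|^2\le kx\}$. These points are distinct because $\eta<1/2$.

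Suppose first that $x\ge x_L$. For $y_j\in\mathcal T$, with probability at least $1/2$,

$$y_j+Z\in R_j,\qquad |Z|^2\ge(1-\eta)k,\qquad |y_j+Z|^2\le(1+\eta)(1+x)k .$$

Thus $R_j$ meets the ball given by the last inequality in volume at least $\frac12(2\pi e^{1-\eta})^{k/2}$. The ball has volume at most $(2\pi e(1+\eta)(1+x))^{k/2}$. Hence $|\mathcal T|\le2(e^{2\eta}(1+x))^{k/2}$, which suffices because $1+x\le e^{\delta/2}v(x)$.

For the remaining range it is enough to show that $|\mathcal T|\le v_{l+2}^{k/2}$ when $x=x_l$, $1\le l\le L$, since $v_{l+2}=e^\delta v(x_{l-1})$. Write $v=v_{l+1}$, $\sigma=\sigma_l$ and

$$f(z)=\log\sum_{u\in\mathcal T}e^{z\cdot u/\sigma}.$$

By the bound on $a_{il}$ and Markov's inequality, with probability at least $1/2$ we have both $|Z|^2\ge(1-\eta)k$ and $\sum_j\varphi_\sigma(Z-y_j)\le4e^{\eta k}\varphi_1(Z)$. Taking logarithms bounds $f(Z)$ on this event. Since $f$ is $\sqrt{kx}$-Lipschitz, $\operatorname{Var}f(Z)\le kx$. For large $k$ we obtain

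$$Ef(Z)\le\frac k2\Big(\log\sigma-1+\frac{1+x}\sigma+4\eta\Big).\tag{1}$$

Let $U$ be uniform on $\mathcal T$, and let $Y_r=rU+\beta_r$, where $\beta$ is an independent Brownian motion. Put $N(r)=\exp\big(\frac2k\mathrm I(U;Y_r)\big)$, where $\mathrm I$ is mutual information. The identity of [8] and the entropy power inequality [5] give, respectively,

$$\frac{kN'(r)}{N(r)}=E|U-E(U\mid Y_r)|^2,\qquad N(r)\ge rN(1)+1-r\quad(0\le r\le1).$$

Suppose that $N(1)\ge v$. Choose $r_0\in(0,1]$ with $N(r_0)=v/\sigma$. Since $1-\sigma/v=(v-1)/v^2$,

$$\int_0^{r_0}\frac{dr}{N(r)^2}\le\frac1{v-1}\Big(1-\frac1{1+(v-1)r_0}\Big)\le\frac1{v^2}.$$

The innovation process $\tilde\beta_r=Y_r-\int_0^rE(U\mid Y_p)\,dp$ is a standard Brownian motion [13]. Therefore

$$Z'=\Big(\int_0^{r_0}N^{-2}dr\Big)^{-1/2}\int_0^{r_0}N^{-1}d\tilde\beta_r$$

is standard normal, and

$$E\,U\cdot Z'\ge kv\int_0^{r_0}\frac{N'}{N^2}\,dr=k(1-1/v).$$

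The vector $Z'$ depends only on the path of $Y$ up to time $r_0$, for which $Y_{r_0}$ is sufficient. Hence the conditional entropy of $U$ given $Z'$ is at least $\mathrm I(U;Y_1)-\mathrm I(U;Y_{r_0})\ge\frac k2\log\sigma$. Gibbs' variational inequality now gives

$$Ef(Z')\ge\frac k2\log\sigma+\frac k\sigma(1-1/v).$$

Together with (1), this says that $v-1/v\le x+4\eta\sigma$, that is, $x_{l+1}\le x_l+4\eta\sigma_l$. This is false for small $\eta$.

Thus $N(1)<v$. Fano's inequality gives $(1-\eta)\log|\mathcal T|\le\frac k2\log v_{l+1}+\log2$, and the required bound follows. Q.E.D.

The next lemma describes the random subspace from which the features will be taken.

**Lemma 2:** Let $W$ be positive semidefinite of rank greater than $k$, and put $M_s=sW(I+sW)^{-1}$. Generate a matrix $A$ as follows.

1) Draw $s>0$ with density proportional to $s^{k/2-1}\det(I+sW)^{-1/2}$.

2) Draw $y$ from $N(0,(I+sW)^{-1})$.

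3) Draw the $k$ rows of $A$ independently from $N(0,W)$, conditioned to be orthogonal to $y$.

Let $P$ be the orthogonal projection onto the row space of $A$, and let $Z$ be independent of $A$. Then the law of $PZ$ is the mixture of the laws $N(0,M_s)$ over the density in 1). For each fixed $u$, the variable $|Pu|^2$ has the same law as $u^TM_su$.

**Proof:** Let $A_0$ have independent $N(0,W)$ rows, with row projection $P_0$. Compute the density of $A_0(Z-u)$ at zero by conditioning first on $A_0$ and then on $Z$. This gives

$$E\big[\det(A_0A_0^T)^{-1/2}e^{-|P_0u|^2/2}\big]=E\big[((Z-u)^TW(Z-u))^{-k/2}\big].\tag{2}$$

To justify the computation, add independent normal noise and let its variance tend to zero. Both sides are finite because $\operatorname{rank}W>k$. Since $r^{-k/2}$ is a constant multiple of $\int_0^\infty s^{k/2-1}e^{-sr/2}ds$, the right side of (2) is a constant multiple of

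$$\int_0^\infty s^{k/2-1}\det(I+sW)^{-1/2}e^{-u^TM_su/2}\,ds .$$

The same integral representation shows that $y$ has density proportional to $e^{-|y|^2/2}(y^TWy)^{-k/2}$. Repeat the computation of (2) at $u=0$, inserting a bounded continuous function of $A_0$. It follows that the law of $A$ is the law of $A_0$ weighted by $\det(A_0A_0^T)^{-1/2}$ and normalized. Consequently

$$Ee^{-|Pu|^2/2}=Ee^{-u^TM_su/2}\qquad\text{for every }u .$$

The left side is the characteristic function of $PZ$, which proves the first assertion. Replacing $u$ by its multiples gives equality of Laplace transforms, which proves the second. Q.E.D.

For the rest of the proof of Theorem 1, change coordinates so that $\Sigma=I$. Let

$$\mathcal F=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=k\},\qquad u_{ij}=\mu_j-\mu_i,\qquad x_{ij}=u_{ij}^TXu_{ij}/k .$$

For $X\succeq0$, let $H(X)$ be the conditional entropy of a uniform index $i$ given $X^{1/2}\mu_i+Z$. Mutual information in this channel is concave and nondecreasing in $X$ for every input law [16]. Thus $H$ is convex and nonincreasing.

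**Lemma 3:** Let $t>e$. There are $C,c$, depending only on $t$, such that from any $X\in\mathcal F$ one can sample in polynomial time a $k\times n$ matrix $B$ of rank $k$ satisfying, for every nonempty set $S$ of indices,

$$Eg_t(B)\le1-\frac{|S|}m+3H(X)+Ce^{-ck}\max_{i\in S}\sum_{j\in S}v(x_{ij})^{-k/2}.$$

**Proof:** Choose $0<\delta<1$ with $t'=t(1-\delta)/(1+\delta)>e$. Append $2k$ coordinates of pure noise to the observations, and put

$$\tilde X=(1-\delta)X\oplus\tfrac\delta2I_{2k},\qquad W=e^{\tilde X}-I .$$

Draw $A$ by Lemma 2. Let $B$ consist of its first $n$ columns, with the row space enlarged to dimension $k$ if necessary. Discarding independent noise cannot increase the Bayes error, so it suffices to bound the error of $A$.

*The law of $s$.* The eigenvalues $\lambda_l$ of $\tilde X$ lie in $[0,1]$ and sum to $k$. Put

$$q=\frac1{e-1},\qquad \phi(s)=\frac s{\max(1,q+s)},\qquad \psi(\lambda)=\frac\lambda{e^\lambda-1}.$$

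The eigenvalues of $M_s$ are $\lambda_l/(\lambda_l+\psi(\lambda_l)/s)$. On $[0,1]$ the function $\psi$ is convex and decreases from $1$ to $q$. Hence

$$M_s\succeq\phi(s)\tilde X.\tag{3}$$

Let $\tau(s)=k^{-1}\operatorname{tr}M_s$. We have $\tau(1)\le1$, and the appended coordinates give $\tau(2/\delta)\ge1$. Define $\gamma\in[1,2/\delta]$ by $\tau(\gamma)=1$, and put

$$J(s)=\int_\gamma^s(\tau(r)-1)\frac{dr}r\ \ge0,\qquad s_0=\max(3/4,\,2\gamma/3).$$

The density of $s$ is proportional to $e^{-kJ(s)/2}/s$. Since $J(s)\le\log(\gamma/s)$ for $s\le\gamma$, the constant of proportionality is at most $k/2$. The appended coordinates also give $s\tau'(s)\ge c$ on $[1,4/\delta]$. As $\tau$ is increasing, it follows that

$$\Pr\{s>(1+\delta)\gamma\}\le Ce^{-ck}.\tag{4}$$

We need two lower bounds for $J$. For $s\le1$, convexity of the exponential gives

$$J(s)\ge J(s)-J(1)=-\log s+\frac1k\sum_l\log\big((1-s)e^{-\lambda_l}+s\big)\ge s-1-\log s.\tag{5}$$

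Next let $r\le\gamma$, $\theta=1/r-1/\gamma$ and $p_l=1/(\lambda_l+\psi(\lambda_l)/\gamma)$. Under the probability weights $\lambda_l/k$, the $p_l$ have mean $\tau(\gamma)=1$. By Jensen's inequality,

$$\tau(r)\le\sum_l\frac{\lambda_l}k\,\frac{p_l}{1+q\theta p_l}\le\frac1{1+q\theta}.$$

For $s\le2\gamma/3$, integration over $[s,3s/2]$ therefore yields

$$J(s)\ge\frac q{1+q/(3s)}\int_s^{3s/2}\Big(\frac1r-\frac2{3s}\Big)\frac{dr}r=\frac{q\,(\frac13-\frac23\log\frac32)}{s+q/3}>\frac{0.036}{s+q/3}.\tag{6}$$

*A scalar inequality.* We claim that

$$F(s,x):=e^{-J(s)}v(x)\Big(1-\frac{t'\phi(s)x}4\Big)_+\le e^{-c}\qquad(0<s\le s_0,\ x\ge0).\tag{7}$$

Let $\Lambda(a)=(a+1/a)/2$ for $a\le1$, and $\Lambda(a)=1$ for $a\ge1$. Substituting $x=v-1/v$ and maximizing a quadratic in $v\ge1$ gives $v(x)(1-ax/2)_+\le\Lambda(a)$. Thus $F\le e^{-J(s)}\Lambda(t'\phi(s)/2)$.

The upper bound obtained by inserting (5) tends to $e/t'<1$ as $s\to0$. The function $\Lambda$ is nonincreasing and $s_0\le2/\delta$. By compactness, it remains to check that the explicit bounds (5) and (6) strictly exceed $\log\Lambda(a)$ for $a=e\phi(s)/2$, on $(0,3/4]$ and $[3/4,\infty)$ respectively.

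For $s\le3/4$, put $b=\max(1,q+s)$. The required inequality is

$$e^s-b-\frac{e^2s^2}{4b}>0 .$$

When $b=1$ it holds because $e^2s/4<1$. When $b=q+s$, the left side has derivative

$$e^s-1-\tfrac{e^2}4(1-q^2/b^2)<1.12-1.22<0,$$

and its value at $s=3/4$ exceeds $0.004$.

For $s\ge3/4$ there is nothing to check if $a\ge1$. If $a<1$, then

$$(s+q/3)\log\Lambda(a)\le(s+q/3)\frac{(1-a)^2}{2a}=\frac{s+q/3}{es}\cdot\frac{(q-(e/2-1)s)^2}{q+s}.$$

Both factors decrease in this range, and their product at $s=3/4$ is less than $0.034$. This proves (7).

We also have $F(s,x)\le es(1+x)$, by (5) and $J\ge0$. On $(0,s_0]$, the function $F$ vanishes unless $s\le C/(1+x)$. Hence $\int_0^{s_0}F^{1/2}\,ds/s\le C$, and (7) gives

$$E\Big[\Big(1-\frac{t'\phi(s)x}4\Big)_+^{k/2};\ s<s_0\Big]\le\frac k2\,v(x)^{-k/2}\int_0^{s_0}F^{k/2}\frac{ds}s\le Ce^{-ck}v(x)^{-k/2}.\tag{8}$$

*The probability of error.* Classify by maximum likelihood among the populations in $S$, and write $w=PZ$. An observation from $\pi_i$, $i\in S$, can be misclassified only if

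$$w\cdot u_{ij}\ge\tfrac{\sqrt t}2|Pu_{ij}|^2\tag{9}$$

for some $j\in S\setminus\{i\}$. We first set aside the event

$$D_i=\{w\cdot u_{ij}\ge\tfrac{\sqrt t}2u_{ij}^TM_{s_0}u_{ij}\text{ for some }j\ne i\}.$$

Put $\rho=\frac32(1+\delta)$. For $s\le(1+\delta)\gamma$ we have $M_s\preceq\rho M_{s_0}$. Adding an independent symmetric vector to a point in a union of half-spaces keeps it in that union with probability at least $1/2$. By Lemma 2 and (4), $\Pr D_i$ is therefore at most $Ce^{-ck}$ plus twice the probability of the same event with $w\sim N(0,\rho M_{s_0})$.

The latter is the probability that some $j\ne i$ is at least as likely as the true index $i$ in the channel with matrix $(t/\rho)M_{s_0}$. On this event the posterior probability of $i$ is at most $1/2$. Its average probability is thus at most the conditional entropy divided by $\log2$. By (3) and $\frac23e\,\phi(3/4)>1$, we have $(t/\rho)M_{s_0}\succeq X\oplus0$. Consequently

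$$\frac1m\sum_i\Pr D_i\le3H(X)+Ce^{-ck}.\tag{10}$$

We also set aside the event $|w|^2>(1+\delta)k$, which has probability at most $e^{-ck}$. For $Z$ in $R^k$, $b\ge0$ and $\lambda\ge0$, exponential tilting gives

$$\Pr\{Z_1\ge\sqrt{kb},\ |Z|^2\le(1+\delta)k\}\le\Big(\frac{e^{\lambda(1+\delta)-(1+\lambda)b}}{1+\lambda}\Big)^{k/2}.$$

Take $\lambda=0$ if $b<\delta$, and $1+\lambda=1/(1+\delta-b)$ if $\delta\le b<1+\delta$. For larger $b$ the event is null. In every case the probability is at most $(1-b/(1+\delta))_+^{k/2}$.

Outside $D_i$, inequality (9) forces $|Pu_{ij}|^2<u_{ij}^TM_{s_0}u_{ij}$, a condition on $P$ alone. Condition on $P$ and apply the last estimate with $b=t|Pu_{ij}|^2/(4k)$. By Lemma 2 and (3), the probability of (9) outside the two excluded events is at most the left side of (8) with $x=x_{ij}$.

Sum over $j$, average over $i$, and add (10). The remaining terms $Ce^{-ck}$ are covered by the term $j=i$ in the statement. Q.E.D.

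**Proof of Theorem 1:** Let $0<\theta\le1/10$ be such that $6\theta$ is at most the constant $c$ of Lemma 3. Let $\Xi$ consist of the numbers $\theta(1+\theta)^l$, $l\ge0$, up to the first one exceeding $m^2$. On $\mathcal F\times[0,1]^m$ define

$$p_i(X,z)=\sum_{\xi\in\Xi}\Big(\sum_j(z_i+z_j-1-x_{ij}/\xi)_+-(e^\theta v(\xi))^{k/2}\Big)_+,$$

$$\Psi(X,z)=H(X)+\frac1m\sum_i\big(1-z_i+p_i(X,z)\big).$$

This function is convex. Let $B_o$ be an optimal feature matrix with orthonormal rows. Take $X=B_o^TB_o$, and let $z$ be the indicator of the set supplied by Lemma 1 for $y_i=B_o\mu_i$ and $\delta=\theta$. Every $p_i$ then vanishes. By Fano's inequality,

$$\min\Psi\le g^*\log(em/g^*)+C(g^*+e^{-ck}).\tag{11}$$

The function $\Psi$ is polynomially bounded. Its values can be estimated to inverse polynomial accuracy by simulation, because $H$ is the expectation of a posterior entropy lying in $[0,\log m]$. Within its affine hull, the domain has polynomial diameter and contains a known ball of radius $1/n$. Shrinking the domain slightly makes $\Psi$ polynomially Lipschitz at negligible cost. A convex function with these properties can be minimized to additive accuracy $\varepsilon'$, with failure probability $\varepsilon'$, in time polynomial in the input length and $1/\varepsilon'$ [1]. Compute such a point $(X,z)$, and draw $B$ by Lemma 3.

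Let $S=\{i:z_i\ge1-\theta,\ p_i\le1\}$, so that $1-|S|/m\le\Psi/\theta$. We claim that

$$\#\{j\in S:x_{ij}\le x\}\le\frac2\theta\big(e^{6\theta}v(x)\big)^{k/2}\qquad(i\in S,\ x\ge0).\tag{12}$$

Take the least $\xi\in\Xi$ with $(1-3\theta)\xi\ge x$. Each index counted contributes at least $\theta$ to the corresponding inner sum in $p_i$, and

$$v(\xi)\le\frac{1+\theta}{1-3\theta}\,v(x)\le e^{5\theta}v(x).$$

This gives (12). If there is no such $\xi$, the right side of (12) exceeds $m$.

Order the indices $j\in S$ by increasing $x_{ij}$ and apply (12) to each. We obtain

$$\sum_{j\in S}v(x_{ij})^{-k/2}\le\frac2\theta e^{3\theta k}(1+\log m).$$

By Lemma 3 and the choice of $\theta$, we have $Eg_t(B)\le C\Psi+Ce^{-ck}\log m$. This is also trivially true if $S$ is empty. Inequality (11), with $\varepsilon'$ a small multiple of $\varepsilon$, completes the proof. Q.E.D.

We now show that the constant $e$ cannot be lowered.

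**Theorem 2:** Let $1\le t<e$ and $0<\varepsilon<1/2$. There is $c>0$ such that it is NP-hard, for equally likely normal populations with common covariance and $k\ge c\sqrt{\log m}$, to distinguish

$$g_1^*\le e^{-ck}\qquad\text{from}\qquad g_t^*\ge1-\varepsilon .$$

We use the smooth label cover theorem of [12] and [10], in the form given in [4]. An instance consists of a regular graph on a set $V$, labels $1,\dots,R$, and a map $\pi_{f,u}$ on labels for each edge $f$ and endpoint $u$. A labeling satisfies an edge if the labels of its endpoints have equal images. For every $\zeta>0$ there is $T$, and for every $\nu>0$ there is then $R$, such that it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\zeta$ of the edges. The instances have the following properties.

1) Every fiber of every $\pi_{f,u}$ has at most $T$ elements.

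2) Two distinct labels have equal images on at most a fraction $\nu$ of the edges at any vertex.

3) Any fraction $p$ of the vertices spans at least a fraction $p^2/2$ of the edges.

For $b=(b_u)\in(\mathbb R^R)^V$, write $\|b\|^2=E_u|b_u|^2$, with $u$ uniform in $V$. The next lemma is essentially the soundness argument of [4].

**Lemma 4:** For $0<\eta<1$ there is $R$ such that it is NP-hard, given a rational subspace $\mathcal L\subseteq(\mathbb R^R)^V$, to distinguish the following cases.

(a) Some $b\in\mathcal L$ has every $b_u$ equal to a coordinate unit vector.

(b) Every $b\in\mathcal L$ satisfies $E_u\max_a|b_{ua}|\le\eta\|b\|$.

**Proof:** Define $\mathcal L$ by requiring, for each edge $f=uu'$, that the sums of $b_u$ and $b_{u'}$ over corresponding fibers agree. A satisfying labeling gives (a).

Put $\beta=\eta/4$, and suppose that (b) fails for some $b$ with $\|b\|=1$. Then the set

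$$V_0=\{u:\max_a|b_{ua}|\ge\beta,\ |b_u|\le1/\beta\}$$

contains at least a fraction $2\beta^2$ of the vertices. It therefore spans at least a fraction $2\beta^4$ of the edges. At each $u\in V_0$, at most $K=16T^2/\beta^4$ labels have $|b_{ua}|\ge\beta/(4T)$. Choose $\nu=\beta^4/K^2$. At least a fraction $\beta^4$ of all edges then lie in $V_0$ and have both maps injective on these labels.

On such an edge, a coefficient of modulus at least $\beta$ gives a fiber sum of modulus at least $3\beta/4$. The corresponding fiber at the other endpoint must contain a coefficient of modulus at least $\beta/2$. Each vertex of $V_0$ has at most $4/\beta^4$ coefficients this large. Choosing one at random at each vertex satisfies, on average, at least a fraction $\beta^{12}/16$ of the edges. Taking $\zeta=\beta^{12}/17$ proves the lemma. Q.E.D.

**Proof of Theorem 2:** Choose a rational $\eta>0$ with $11\eta<1-\log t$, and an integer $D$ with $e^{-\eta D/2}<\varepsilon/2$. Take an instance $\mathcal L$ of Lemma 4. If $\mathcal L=0$, we may output sufficiently many identical populations. Otherwise, direct sums of copies preserve (a) and (b), so we may assume that $|V|$ is large and $\dim\mathcal L\ge2$. Put

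$$r=\big\lceil\sqrt{\log|V|}\,\big\rceil,\qquad k=Dr,\qquad p=\eta^{-4}.$$

*The populations.* Since $\frac12\log p$ is below the capacity $\frac12\log(1+p)$ of the Gaussian channel, there is a rational code $\mathcal C\subset R^k$ with

$$p^{k/2}\le|\mathcal C|\le2^{O(k)},\qquad |x|^2\le kp\quad(x\in\mathcal C),$$

whose error probability in standard normal noise is exponentially small in $k$. Feinstein's greedy construction [7], applied to a fixed and sufficiently fine quantization of the input and output, produces such a code in time $2^{O(k)}$.

Identify the space of linear features with $\mathcal L^k$ by means of a rational basis. A feature is a family $(b^{dl})$, $d\le D$, $l\le r$. Define $\Sigma$ by declaring the variance of this feature to be $\sum_{d,l}\|b^{dl}\|^2$. Mean vectors are linear functionals on $\mathcal L^k$. Let $f_{dlua}$ be the functional with value $b^{dl}_{ua}$, and let $F_{dua}$ be the $n\times r$ matrix with columns $f_{d1ua},\dots,f_{drua}$.

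A *group* $\omega$ consists of vertices $u_1,\dots,u_D$ and signed $r\times r$ permutation matrices $O_{da}$, $d\le D$, $a\le R$. Use every such choice once, and number the groups by consecutive integers $\iota(\omega)$. Put

$$G_\omega=\Big[\ \sum_aF_{1u_1a}O_{1a}\ \Big|\ \cdots\ \Big|\ \sum_aF_{Du_Da}O_{Da}\ \Big].$$

Fix $u_0\in V$, and let $f_0=\sum_af_{11u_0a}$. The means are

$$\mu_{\omega,x}=G_\omega x+4kp\,\iota(\omega)f_0\qquad(x\in\mathcal C).$$

Their number is $m=|V|^D(2^rr!)^{RD}|\mathcal C|$, which is polynomial in $|V|$. The construction takes deterministic polynomial time, and $k\ge c\sqrt{\log m}$.

*Case (a).* Let the rows of $B$ be the vector $b$ of (a), placed in each of the $k$ summands of $\mathcal L^k$. Then $B\Sigma B^T=I$, each $BG_\omega$ is a signed permutation matrix, and $Bf_0$ is the first coordinate vector. The projected groups are thus isometric copies of $\mathcal C$, of radius at most $\sqrt{kp}$, whose centers are $4kp$ apart. We can identify first the group and then the codeword, with total error at most $e^{-ck}$.

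*Case (b).* Let $B$ be arbitrary, normalized so that $B\Sigma B^T=I$. Using the Frobenius norm, put

$$\beta_{dua}=\|BF_{dua}\|_F^2/r,\qquad \rho_d=E_u\sum_a\beta_{dua},\qquad \lambda_d(u)=\eta+\sum_a\beta_{dua}+2\max_a\beta_{dua}.$$

The normalization gives $\sum_d\rho_d=D$.

For fixed $d$, the rows of $B$ have $kr$ components $b^{dl}\in\mathcal L$ in all. Apply (b) to their linear combination with independent standard normal coefficients, and take expectations. This gives

$$\sqrt{2/\pi}\;E_u\max_a\sqrt{\beta_{dua}}\le\eta\sqrt{\rho_d},$$

and hence $E_u\sqrt{\lambda_d(u)}\le(1+2\eta)\sqrt{\eta+\rho_d}$. For a uniformly random group, independence and the arithmetic-geometric mean inequality give $E\prod_d\sqrt{\lambda_d(u_d)}\le e^{5\eta D/2}$. Therefore

$$\Pr\Big\{\prod_d\lambda_d(u_d)>e^{6\eta D}\Big\}\le e^{-\eta D/2}<\varepsilon/2.\tag{13}$$

Fix the vertices, and write $B_{da}=BF_{du_da}$, $\lambda_d=\lambda_d(u_d)$ and $Q=BG_\omega$. We claim that averaging over the signed permutations gives

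$$E\det(\eta^3I+Q^TQ)\le(r+1)^{RD}\Big(\frac{r!}{r^r}\Big)^De^{2\eta k}\prod_d\lambda_d^r.\tag{14}$$

Expand the determinant in principal minors of $Q^TQ$. Write each minor as the squared norm of an exterior product of columns, and expand each column over the labels $a$. The independent signs remove all cross terms.

Consider the terms in which, within block $d$, exactly $r_{d0}$ columns are omitted and $r_{da}$ columns receive the label $a\ge1$. Put $k_0=\sum_dr_{d0}$. The columns receiving label $a$ become a uniformly random set of $r_{da}$ columns of $B_{da}$. These terms therefore contribute

$$\eta^{3k_0}\,\Gamma\,\prod_d\Big(\frac{r!}{r_{d0}!}\prod_{a\ge1}\frac{(r-r_{da})!}{r!}\Big).\tag{15}$$

Here, by the Cauchy–Binet formula, $\Gamma$ is the coefficient of $\prod_{d,a\ge1}z_{da}^{r_{da}}$ in the elementary symmetric function of degree $k-k_0$ of the eigenvalues of $\sum z_{da}B_{da}B_{da}^T$.

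All coefficients of this polynomial are nonnegative. Evaluate it at $z_{da}=e^{r_{da}/r}/\lambda_d$. Since $e^y\le1+2y$ on $[0,1]$, the matrix then has trace at most $k$. Maclaurin's inequality gives

$$\Gamma\le\binom k{k_0}\prod_d\Big(\lambda_d^{r-r_{d0}}\prod_{a\ge1}e^{-r_{da}^2/r}\Big).$$

We also have

$$\frac{(r-j)!}{r!}\le r^{-j}e^{j^2/r},\qquad \frac{r^j}{j!}\le\eta^{-j}e^{\eta r},\qquad \binom k{k_0}\le\eta^{-k_0}e^{\eta k},\qquad \lambda_d\ge\eta .$$

The first of these follows from $\sum_{i<j}\log(1-i/r)\ge r\int_0^{j/r}\log(1-y)\,dy\ge-j^2/r$. Substitution bounds (15) by $(r!/r^r)^De^{2\eta k}\prod_d\lambda_d^r$. There are at most $(r+1)^{RD}$ choices of the counts, which proves (14).

By Stirling's formula, $(r!/r^r)^D$ is $e^{-k}$ up to a factor polynomial in $k$. From (13), (14) and Markov's inequality, all but a fraction $\varepsilon/2+o(1)$ of the groups satisfy

$$\det(\eta^3I+QQ^T)\le e^{-(1-9\eta)k}.\tag{16}$$

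Reveal the group to the classifier, which can only reduce its error. After translation and scaling, it observes $y=\sqrt t\,Qx+z$, where $x$ is uniform on $\mathcal C$ and $z$ is standard normal. Put $K=\eta^{-1}I+tp\,QQ^T$. Then

$$y^TK^{-1}y\le|x|^2/p+\eta|z|^2\le k+\eta|z|^2 .$$

It follows that $e^{-|z|^2/2}\le e^{\eta k}e^{-y^TK^{-1}y/2}$ whenever $|z|^2\ge(1-\eta)k$. Integrate over the disjoint decision regions. In a group satisfying (16), the probability of correct classification is at most

$$\Pr\{|Z|^2<(1-\eta)k\}+\frac{e^{\eta k}\sqrt{\det K}}{p^{k/2}}\le o(1)+\big(te^{-1+11\eta}\big)^{k/2}=o(1).$$

All estimates are uniform in $B$. Thus $g_t^*\ge1-\varepsilon$ when $|V|$ is large. Q.E.D.

## 3. Concluding Remarks.

Consider sequences of problems with equal priors and common covariance for which $k/\log\log m\to\infty$ and $g^*\log m\to0$. The two theorems describe what can be guaranteed for this class.

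Case 1: $t>e$. Theorem 1, with $\varepsilon=1/k$, gives features with $Eg_t(B)\to0$ in polynomial time. In particular, three independent observations suffice.

Case 2: $t<e$. By monotonicity in $t$ we may take $t\ge1$. The instances from case (a) in the proof of Theorem 2 belong to the class. Suppose that a randomized polynomial-time algorithm guaranteed a fixed positive probability of correct classification on them. Estimating its performance by simulation would distinguish the two alternatives of Theorem 2, and would give $\mathrm{NP}\subseteq\mathrm{BPP}$. Unless that inclusion holds, two observations do not suffice.

The threshold is the same if the ratio of the largest prior to the smallest is at most a fixed $\kappa$, because passing to equal priors changes the error of every rule by a factor of at most $\kappa$.

The constant has a simple origin. A $k\times k$ matrix with independent $N(0,1/k)$ entries preserves squared lengths on average, as an orthogonal matrix does, but its expected squared determinant is $k!/k^k=e^{-k+o(k)}$. Theorem 2 shows that efficient feature selection can be forced to lose this much volume. Theorem 1 shows that no arrangement of the means in the above class forces a greater loss.

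We have not determined what happens at $t=e$. Nor do we claim a sharp threshold for $k=O(\log\log m)$, for larger values of $g^*$, for unrestricted priors, or for unequal covariance matrices.
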